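\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,array}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\Inf}{Inf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\GS}{\widetilde{GS}}
\newcommand{\US}{\widetilde{US}}
\newcommand{\WS}{\widetilde{WS}}
\newcommand{\FS}{\widetilde{FS}}

\title{Private GROUP BY over Joins with Projection:\\ Empirical Sensitivity in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The global empirical sensitivity $\GS$ of a query is the largest change that one participant can cause in any sub-database of the actual data. A query with $d$ numerical answers can be released privately with Euclidean error about $\sqrt d\cdot\GS$, but the known general mechanisms search through superpolynomially many sub-databases. Polynomial-time mechanisms with this error are known for joins without projection. They do not cover \texttt{COUNT DISTINCT} over a join, where an output tuple can be derived in many ways.

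We give a polynomial-time $(\epsilon,\delta)$-differentially private mechanism for any $d$ nonnegative linear statistics of any fixed positive relational algebra query, when each input row has a bounded number of owners. If a derivation involves at most $k\ge3$ participants, the error is that of the Gaussian mechanism calibrated to $\GS$, times $O_k(r^{k-1})$. Here $r$ is $\ln(1/\delta)/\epsilon$ plus a doubly logarithmic term, and $\GS$ is rounded up to a freely chosen minimum scale. For constant $\epsilon$ this is optimal up to logarithmic factors. We also show that keeping one derivation per tuple loses a factor polynomial in $d$, and that no comparable mechanism exists for arbitrary positive annotations unless Hitting Set has a randomized fixed-parameter algorithm.
\end{abstract}

\section{Introduction}

When a query contains joins, one new participant can change its answer by an unlimited amount. Noise calibrated to the worst case then destroys the answer. Chen and Zhou~\cite{CZ} proposed to measure sensitivity on the data at hand, by letting participants withdraw and never adding new ones. This \emph{empirical sensitivity}, now also called down sensitivity, has become a standard benchmark for node privacy and for user-level privacy in relational databases.

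Their paper contains two mechanisms, each for one real-valued query. The first has error close to the global empirical sensitivity $\GS$ and takes exponential time. The second is efficient for positive relational algebra, but its error is governed by the larger \emph{universal} empirical sensitivity $\US$. That quantity charges a participant for every output tuple that it helps to derive, however many other derivations the tuple has. We show that the benchmark of the first mechanism can be met in polynomial time on the queries of the second, and for a whole table of answers at once.

\subsection{Motivation}

One example in~\cite{CZ} counts the pairs of friends who have a common friend. An analyst will usually want such a count for each of $d$ topics, regions or weeks. If each participant matters to only some of the groups, the Euclidean sensitivity of the vector of counts is much smaller than $\sqrt d$ times that of one count. Answering the groups separately wastes this advantage, and can multiply the error by $\sqrt d$.

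Two ways to keep the advantage are known. The generic mechanism of Kohli and Laskowski~\cite{KL} and Ghazi et al.~\cite{GKK} applies to every query, but it inspects $n^{\Theta(\ln(1/\delta)/\epsilon)}$ sub-databases of a database with $n$ participants. This is superpolynomial for the usual choice $\delta\le1/n$. The mechanism of Dong, Sun and Yi~\cite{DSY} runs in polynomial time for joins without projection. In that case a tuple disappears as soon as any of its owners leaves, so $\GS$ is an easily computed maximum load.

Projection removes this simplicity. A pair of friends may have many common friends, and each of them becomes essential only after the others have left. Different tuples may need incompatible withdrawals to make the same person essential, so $\GS$ is a maximum over exponentially many sub-databases. The natural remedy is to keep one derivation of each tuple, balance the loads, and proceed as for a join. We prove that even the best fractional choice of derivations can leave a load of $d^{\Omega(1)}\cdot\GS$.

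\subsection{Contributions}

Our contributions are the following.

1) We introduce \emph{flow sensitivity}. Each tuple must be supported by $s$ units of derivations. A participant may carry one unit for each tuple free of charge, and only the excess counts toward its load (Sec.~\ref{sec:problem}).

2) We give a mechanism, based on linear programming, whose error is proportional to the flow sensitivity at $s\approx\ln(1/\delta)/\epsilon$ (Theorem~\ref{thm:mech}). It needs no upper bound on any sensitivity, and its privacy does not depend on how annotations are written.

3) We prove that flow sensitivity is $O_k(s^{k-1})\cdot\GS$ when derivations involve at most $k\ge3$ participants (Theorem~\ref{thm:flow}). The factor depends neither on $d$ nor on the size of the database. This yields our main result, Theorem~\ref{thm:main}.

4) We show that choosing one derivation per tuple loses a factor polynomial in $d$, and that the exponent in Theorem~\ref{thm:flow} is exact (Theorem~\ref{thm:gap}). For arbitrary positive annotations we prove conditional hardness, even for one count (Theorem~\ref{thm:hard}).

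Fig.~\ref{fig:compare} compares the result with earlier work. Our guarantee is approximate rather than pure differential privacy, and we do not claim that its dependence on $\epsilon$ and $\delta$ is optimal.

\begin{figure}[t]
\centering\small
\begin{tabular}{|m{0.27\textwidth}|m{0.25\textwidth}|m{0.38\textwidth}|}
\hline
Queries with $d$ answers & This paper & Earlier mechanisms\\\hline
Joins without projection &
$\widetilde O(\sqrt d\,\GS)$ error, polynomial time &
$\widetilde O(\sqrt d\,\GS)$ error, polynomial time~\cite{DSY}\\\hline
Positive relational algebra, with projection and union &
$\widetilde O(\sqrt d\,\GS)$ error, polynomial time &
$\widetilde O(\sqrt d\,\GS)$ error, $n^{\Theta(\log(1/\delta))}$ time~\cite{KL,GKK};\newline
$\widetilde O(d\,\US)$ error, polynomial time, by composing scalar mechanisms~\cite{CZ,R2T}\\\hline
\end{tabular}
\caption{Euclidean error for a fixed query with nonnegative weights, boundedly many owners per input row, and constant $\epsilon$. The notation $\widetilde O$ hides logarithmic factors, whose exponent in our second bound depends on the query. For polynomially small $\delta$, error $\widetilde\Omega(\sqrt d\,\GS)$ is necessary in the worst case even without joins~\cite{BUV}.}
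\label{fig:compare}
\end{figure}

\section{Preliminaries}

Throughout, $\|\cdot\|$ is the Euclidean norm and $a_+=\max\{a,0\}$. Constants in $O_k$ and $\Omega_k$ depend only on $k$.

\subsection{Privacy and Utility}

\begin{definition}[Differential Privacy]
A mechanism $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$ for all neighboring inputs $D,D'$ and all events $E$.
\end{definition}

We use two standard tools~\cite[Theorems 3.22 and 3.23]{DR}.

\begin{fact}[Gaussian Mechanism]\label{fact:gauss}
Let $\epsilon,\delta\in(0,1)$, $\|X-X'\|\le\Delta$ and $\sigma>\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$. Then $\Pr[N(X,\sigma^2I_d)\in E]\le e^\epsilon\Pr[N(X',\sigma^2I_d)\in E]+\delta$ for every event $E$.
\end{fact}

\begin{fact}[Sparse Vector]\label{fact:svt}
Suppose that each of the functions $f_1,f_2,\dots$ changes by at most $1$ between neighboring inputs. Draw $\nu_0\sim\Lap(2/\epsilon)$ and $\nu_i\sim\Lap(4/\epsilon)$, $i\ge1$, independently. Releasing the first $i$ with $f_i(D)+\nu_i\le\nu_0$ is $(\epsilon,0)$-differentially private.
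\end{fact}

We measure utility by Euclidean error. A sample from $N(0,\sigma^2I_d)$ has norm at most $\sigma(\sqrt d+\sqrt{2\ln(1/\beta)})$ with probability at least $1-\beta$. As usual, we assume that noise can be sampled exactly.

\subsection{$K$-Relations and Witnesses}

We use the data model of~\cite{CZ}, which builds on provenance semirings~\cite{GKT}. A \emph{sensitive $K$-relation} $D=(P,R)$ has a finite set $P$ of participants and finitely many tuples $t$. Each tuple has a positive Boolean expression $R(t)$ over $P$. The tuple is \emph{present in} $S\subseteq P$ if $R(t)$ holds when exactly the variables in $S$ are true.

A participant \emph{withdraws} by being removed from $P$ and replaced by False in every expression. Two relations are \emph{neighboring} if one arises from the other by one withdrawal. A relation obtained from $D$ by any number of withdrawals, possibly none, is an \emph{ancestor} of $D$.

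\begin{definition}[Witnesses and Cuts]
A witness of $t$ is an inclusion-minimal set in which $t$ is present. We write $\W(t)$ for the family of witnesses, and discard tuples that have none. A cut of $t$ is a set of participants that meets every witness. The relation is $k$-bounded if every witness has at most $k$ members.
\end{definition}

When $p$ withdraws, the new witnesses of $t$ are exactly the old ones that avoid $p$. Witnesses depend only on truth tables. Our mechanism reads only the witnesses, so expressions may be rewritten freely.

Consider a fixed positive relational algebra query with $b$ occurrences of input tables. Suppose that each input row has at most $b'$ owners and exists when all of them participate. An output tuple is derived from at most $b$ rows. Hence the output is $bb'$-bounded, and its witnesses can be listed in polynomial time. Node privacy on graphs is the case $b'=2$.

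\section{Problem Formulation}\label{sec:problem}

\subsection{Linear Queries and Empirical Sensitivity}

A \emph{nonnegative linear query} assigns a public rational vector $q(t)\in\mathbb R_{\ge0}^d$ to every possible tuple. Let $q(S)$ be the sum of $q(t)$ over the tuples present in $S$, and let $q(D)=q(P)$. For a grouped count, $q(t)$ is the unit vector of the group of $t$. Weights and overlapping groups are also allowed.

\begin{definition}[Empirical Sensitivities]
The global and universal empirical sensitivities of $q$ at $D$ are
\[
\GS(D)=\max_{p\in S\subseteq P}\|q(S)-q(S\setminus\{p\})\|,\qquad
\US(D)=\max_{p\in P}\Big\|\sum_{t:\ p\in\bigcup\W(t)}q(t)\Big\|.
\]
\end{definition}

These are Euclidean versions of the notions in~\cite{CZ}, and a maximum over no participants is $0$. Always $\GS\le\US$, with equality when each tuple has one witness. Our task is to release $q(D)$, given the witness lists, with error close to $\sqrt d\cdot\GS(D)$.

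\subsection{Flow Sensitivity}

A \emph{flow} for $t$ gives each $W\in\W(t)$ a number $x_{t,W}\ge0$. Its \emph{value} is $\sum_Wx_{t,W}$, and the amount \emph{through} $p$ is $x_t(p)=\sum_{W\ni p}x_{t,W}$.

\begin{definition}[Witness and Flow Sensitivity]
For an integer $s\ge1$, let
\[
\WS(D)=\min_x\max_{p\in P}\Big\|\sum_tx_t(p)\,q(t)\Big\|,\qquad
\FS_s(D)=\min_x\max_{p\in P}\Big\|\sum_t(x_t(p)-1)_+\,q(t)\Big\|.
\]
In the first minimum every tuple has a flow of value $1$. In the second every tuple has a flow of value $s$.
\end{definition}

Thus $\WS$ is the least load attainable by choosing one witness per tuple, fractionally. In $\FS_s$, a tuple with $s$ disjoint witnesses is charged to nobody. Scaling flows shows that $\FS_s$ is nondecreasing in $s$, and that
\begin{equation}\label{eq:easy}
\FS_s(D)\le s\,\WS(D)\le s\,\US(D)\le s\,\|q(D)\|.
\end{equation}

\section{The Flow Mechanism Framework}

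The mechanism has three steps.
\begin{enumerate}
\item For each candidate scale $B$, compute a \emph{level} that measures how far the input is from having flow sensitivity $B$.
\item Privately select a scale at which the level is small.
\item Truncate the relation at that scale and add Gaussian noise.
\end{enumerate}
Nothing in this section assumes that the input is $k$-bounded. All proofs are in the appendix.

\subsection{Truncations and Their Levels}

We first replace the Euclidean ball by a polytope, so that all our programs can be solved exactly. Let $\psi(a)$ be the maximum of $0$ and the numbers $2ab-b^2$ for $b=2^{-i}$, $0\le i\le\lceil\log_2d\rceil$. Put $\Ball=\{v\in\mathbb R^d_{\ge0}:\sum_l\psi(v_l)\le1\}$.

\begin{lemma}\label{lem:ball}
The set $\Ball$ is convex and is closed under decreasing coordinates within $\mathbb R^d_{\ge0}$. It contains every nonnegative vector of norm at most $1$, and all its members have norm at most $2$.
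\end{lemma}

A truncation keeps a fraction $w_t$ of each tuple. It must justify the discarded part by a small fractional cut, and the retained part by a large flow.

\begin{definition}[Truncation]
Let $B>0$, and let $s\ge1$ and $0\le j\le s$ be integers. An $(s,B)$-truncation of $D$ at level $j$ consists of numbers $w_t\in[0,1]$ and $y_p,z_{t,p},x_{t,W},c_{t,p},u_t\ge0$ such that, for all $t$, $p$ and $W\in\W(t)$,
\begin{align}
&\textstyle\sum_py_p\le j,\qquad z_{t,p}\le y_p,\tag{C1}\\
&\textstyle\sum_{p\in W}z_{t,p}\ge1-w_t,\tag{C2}\\
&\textstyle\sum_pz_{t,p}\le j(1-w_t),\tag{C3}\\
&\textstyle u_t+\sum_Wx_{t,W}\ge(s-j)w_t,\tag{F1}\\
&x_t(p)\le w_t+c_{t,p},\tag{F2}\\
&\textstyle\sum_tc_{t,p}\,q(t)\in B\Ball,\qquad\sum_tu_t\,q(t)\in jB\Ball.\tag{F3}
\end{align}
Its answer is $\sum_tw_tq(t)$. We write $\rho_{s,B}(D)$ for the least level at which a truncation exists.
\end{definition}

The vector $y$ withdraws at most $j$ participants fractionally, and $z_t$ is the part of $y$ used to cut $t$. Constraint (C3) stops a thinly spread $y$ from removing a little of many well-supported tuples. The variable $c_{t,p}$ is the charged part of the flow through $p$. The variable $u_t$ stands in for charged flow that was lost when participants withdrew.

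Level $s$ is always feasible, with $w_t=1$ and all other variables zero. A truncation stays valid when $B$ or $j$ increases. The next three lemmas give the properties that the mechanism needs.

\begin{lemma}[Exactness]\label{lem:exact}
If $\FS_s(D)\le B$, then $D$ has an $(s,B)$-truncation at level $0$ with answer $q(D)$.
\end{lemma}

\begin{lemma}[Recursion]\label{lem:rec}
Let $D_1$ arise from $D_2$ by one withdrawal, and let $j<s$. A truncation of $D_1$ at level $j$ extends to a truncation of $D_2$ at level $j+1$ with the same answer. A truncation of $D_2$ at level $j$ yields one of $D_1$ at level $j+1$. Hence $|\rho_{s,B}(D_1)-\rho_{s,B}(D_2)|\le1$.
\end{lemma}

\begin{lemma}[Agreement]\label{lem:agree}
If $w$ and $w'$ belong to two $(s,B)$-truncations of the same relation at levels at most $s/4$, then
\[
\Big\|\sum_t|w_t-w'_t|\,q(t)\Big\|\le4B.
\]
In particular, their answers are within distance $4B$.
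\end{lemma}

Lemma~\ref{lem:rec} plays the role of recursive monotonicity in~\cite{CZ}. Lemma~\ref{lem:agree} holds because the flows of each truncation must cross the cuts of the other.

\subsection{The Mechanism}

The parameters are $0<\epsilon\le1$, $0<\delta\le\epsilon/2$, and a rational minimum scale $\theta>0$. For counts one may take $\theta=1$. For $i\ge1$, set
\[
a_i=\Big\lceil\frac8\epsilon\ln\frac{8i^2}\delta\Big\rceil,\qquad s_i=24a_i,\qquad B_i=2^{i-1}\theta,\qquad\rho_i=\rho_{s_i,B_i}.
\]
Draw independent $\nu_0\sim\Lap(4/\epsilon)$ and $\nu_i\sim\Lap(8/\epsilon)$. Let $J$ be the first $i$ for which
\[
\rho_i(D)+\nu_i\le3a_i+\nu_0.
\]
By any fixed rule, choose an $(s_J,B_J)$-truncation at level $\rho_J(D)$, and let $X$ be its answer. Release
\[
\widehat X=X+N(0,\sigma_J^2I_d),\qquad\text{where }\sigma_i=\frac{8B_i\sqrt{2\ln(3/\delta)}}\epsilon.
\]

\begin{theorem}\label{thm:mech}
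The flow mechanism is $(\epsilon,\delta)$-differentially private. Let $D'$ arise from $D$ by at most $a_1$ withdrawals, and let $i^*$ be the least $i$ with $B_i\ge\FS_{s_i}(D')$. On input $D$, with probability at least $1-\delta$, we have $J\le i^*$ and $\|X-q(D')\|\le4B_{i^*}$.
\end{theorem}

The basic case is $D'=D$. The general case says that a few outlying participants do not raise the noise scale. To bound $i^*$, define
\begin{equation}\label{eq:r}
r(\Delta)=\frac1\epsilon\Big(\ln\frac1\delta+\ln\ln\Big(3+\frac\Delta\theta\Big)\Big).
\end{equation}

\begin{lemma}\label{lem:index}
Suppose that $\FS_s(D')\le\gamma(s)\Delta$ for all $s$, where $\gamma$ is nondecreasing and bounded by a polynomial. Then $B_{i^*}\le\max\{\theta,2\gamma(s_{i^*})\Delta\}$. Moreover, $i^*=O(\ln(3+\Delta/\theta)+\ln(1/\delta))$ and $s_{i^*}=O(r(\Delta))$, with constants that depend only on that polynomial.
\end{lemma}

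\subsection{Computation Cost}\label{sec:cost}

For fixed $s$, $B$ and $j$, the truncations are described by a rational linear program of polynomial size. Indeed, membership in a multiple of $\Ball$ takes $d$ auxiliary variables and $O(d\log(2d))$ inequalities. Binary search on $j$ finds $\rho_i(D)$.

Apply Lemma~\ref{lem:index} with $D'=D$, $\gamma(s)=s$ and $\Delta=\|q(D)\|$, as \eqref{eq:easy} permits. With probability at least $1-\delta$, the running time is then polynomial in $d$, $\ln(1/\delta)$ and the bit length of the input, which includes the witness lists and the parameters.

\section{From Flow Sensitivity to Empirical Sensitivity}

It remains to find flows whose charges are bounded in terms of $\GS$. The first step reduces this to paying for small cuts.

\begin{lemma}\label{lem:cuts}
Let every witness of $t$ have at most $k$ members, and let $c_p\ge0$ for $p\in P$. Suppose that $\sum_{p\in C}c_p\ge ks$ for every inclusion-minimal cut $C$ of $t$ with $|C|<ks$. Then $t$ has a flow of value $s$ with $x_t(p)\le1+c_p$ for all $p$.
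\end{lemma}

We take the charges from random sub-databases. Let $S$ contain each participant independently with probability $\pi$. Let $\Inf_\pi(t,p)$ be the probability that $t$ is present in $S\cup\{p\}$ and absent in $S\setminus\{p\}$.

\begin{lemma}\label{lem:inf}
For every $p$ and $\pi$, we have $\|\sum_t\Inf_\pi(t,p)\,q(t)\|\le\GS(D)$. If $D$ is $k$-bounded, $C$ is an inclusion-minimal cut of $t$, and $1/(2|C|)\le\pi\le1/|C|$, then
\[
\sum_{p\in C}\Inf_\pi(t,p)\ge\pi^{k-2}/6.
\]
\end{lemma}

The same random set $S$ serves every tuple in every group. This is why the resulting bound does not depend on $d$.

\begin{theorem}\label{thm:flow}
If $D$ is $k$-bounded, then $\FS_s(D)\le\gamma_k(s)\,\GS(D)$ for all $s\ge1$, where
\[
\gamma_2(s)=12s\log_2(8s),\qquad\gamma_k(s)=6(2ks)^{k-1}\quad(k\ge3).
\]
\end{theorem}

Together with Theorem~\ref{thm:mech}, this gives the main result.

\begin{theorem}[Main Theorem]\label{thm:main}
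Let $0<\epsilon\le1$, $0<\delta\le\epsilon/2$ and $0<\beta<1$, and let $q$ be a nonnegative linear query with $d$ answers. The flow mechanism is $(\epsilon,\delta)$-differentially private. On a $k$-bounded input $D$ given by its witness lists, with probability at least $1-\delta-\beta$, it runs in polynomial time and
\[
\|\widehat X-q(D)\|=O_k\!\left(\frac{\sqrt{(d+\ln(1/\beta))\ln(1/\delta)}}{\epsilon}\cdot\Gamma\right).
\]
Here, with $r=r(\GS(D))$ as in \eqref{eq:r},
\[
\Gamma=\theta+r\ln(2+r)\,\GS(D)\quad(k=2),\qquad
\Gamma=\theta+r^{k-1}\,\GS(D)\quad(k\ge3).
\]
For witnesses of any size, the bound also holds with an absolute constant and $\Gamma=\theta+r(\US(D))\,\US(D)$.
\end{theorem}

The mechanism is told neither $k$ nor $\GS(D)$, and it never computes $\GS(D)$. For a join without projection we have $\US=\GS$, so the last bound has no exponent depending on $k$.

\section{Limits}

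\subsection{One Witness per Tuple Is Not Enough}

Consider the query
\[
Q_k(g,b_1,\dots,b_{k-1})\leftarrow\mathrm{Team}(g,b_1,\dots,b_{k-1}),\ \mathrm{Sponsor}(g,a),
\]
whose output is counted by group $g$. The participants are the team members $b_i$ and the sponsors $a$, and one person may play both roles. The output is $k$-bounded. For $k=3$ its annotations have the same shape as those of the common-friend query.

\begin{theorem}\label{thm:gap}
Let $k\ge3$ and $m\ge2$, and put $n=(k-1)m^{2k-3}$ and $d=n^3$. There is an instance of $Q_k$ with $n$ participants and $d$ groups for which
\[
\GS=O_k(\sqrt d),\qquad\WS=\Omega_k(m^{k-2}\sqrt d),\qquad\FS_{2m}=\Omega_k(m^{k-1}\sqrt d).
\]
Each single group count has global empirical sensitivity $\Omega_k(d^{1/3})$.
\end{theorem}

On this instance both $\WS$ and $\US$ exceed $\GS$ by a factor $\Omega_k(d^{(k-2)/(6k-9)})$. Calibrating noise to the Euclidean norm of the $d$ separate sensitivities loses $\Omega_k(d^{1/3})$. Disjoint copies of the instance make the counts arbitrarily large and leave these sensitivities unchanged. The bound on $\FS_{2m}$ shows that Theorem~\ref{thm:flow} has the right exponent for $k\ge3$. It is not a lower bound for other mechanisms.

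\subsection{Arbitrary Annotations Are Hard}

The model of~\cite{CZ} allows any positive expressions. If they are given as formulas, with no bound on their witnesses, then a guarantee like Theorem~\ref{thm:main} is unlikely even for $d=1$. Recall that Hitting Set asks whether at most $c$ elements meet every member of a given family of sets. It is W[2]-complete with parameter $c$~\cite{DF}.

\begin{theorem}\label{thm:hard}
Let $h$ be a computable function. Suppose that a mechanism takes $\epsilon$ and any sensitive $K$-relation written with formulas, of total size $L$, and estimates the number of tuples. Suppose that it is $(\epsilon,\epsilon/2)$-differentially private, runs in time $h(\epsilon)L^{O(1)}$, and has error at most $h(\epsilon)(\log L)^{O(1)}(1+\GS)$ with probability at least $2/3$. Then Hitting Set has a bounded-error randomized algorithm with running time $h'(c)N^{O(1)}$ on inputs of size $N$, for some function $h'$.
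\end{theorem}

\section{Related Work}

Chen and Zhou~\cite{CZ} introduced the model, the empirical sensitivities, and the idea of absorbing a withdrawal by shifting an index. For one query with projection, R2T~\cite{R2T} truncates by a linear program over derivations, with an error bound in terms of a quantity akin to $\US$. Efficient mechanisms are also known for distinct elements without joins~\cite{KS}, and for the number of connected components~\cite{KRST}. The latter has error near the empirical sensitivity of the size of a spanning forest. The shifted inverse mechanism~\cite{FDY} and the wrappers of~\cite{LRSS} handle general scalar queries, but are not efficient in general.

For vector queries, Ghazi et al.~\cite{GKK} adapt~\cite{KL}. Given a bound $\Delta$ on the sensitivity in nearby sub-databases, they add Gaussian noise of scale $O(\Delta\ln^{3/2}(1/\delta)/\epsilon^2)$. This is smaller than our scale for $k\ge3$, but takes superpolynomial time. Afzali, Ashtiani and Smith~\cite{AAS} give black-box evaluators whose output lies in the convex hull of nearby answers. Raskhodnikova and Smith~\cite{RS} and Aden-Ali et al.~\cite{ASSSU} give efficient node-private methods for vector statistics under degree bounds.

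The closest work is that of Dong, Sun and Yi~\cite{DSY} on joins without projection; see also~\cite{QXY}. We take from it the outline of fractional withdrawals under norm constraints, followed by a private search for the scale. Testing a distance before releasing goes back to Dwork and Lei~\cite{DL}. What we add are the paired cut and flow constraints, which make this outline work when tuples have many witnesses, and the comparison with $\GS$.

Flows in which no element carries more than a fixed share are known as multiroute flows~\cite{Kis}. Sampling a sparse set that keeps a short witness and avoids a small set of faults is the device that Dinitz and Krauthgamer~\cite{DK} use for fault-tolerant spanners. The hashing step in Theorem~\ref{thm:hard} is due to Marx~\cite{Marx}.

\section{Conclusion}

For a fixed positive relational algebra query with boundedly many owners per row, any number of nonnegative aggregates can be released in polynomial time with noise proportional to their joint Euclidean empirical sensitivity. The overhead does not depend on the number of aggregates, apart from a double logarithm of the sensitivity. We do not know whether an efficient mechanism can achieve an overhead whose exponent is independent of $k$. We have not evaluated the mechanism experimentally.

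\begin{thebibliography}{99}\small
\bibitem{ASSSU} I.~Aden-Ali, A.~Sealfon, A.~Smith, T.~Steinke, and J.~Ullman. Node differential privacy via node-stable graph projections. arXiv:2611.33672, 2026.
\bibitem{AAS} M.~Afzali, H.~Ashtiani, and A.~Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.
\bibitem{AKS} M.~Ajtai, J.~Koml\'os, and E.~Szemer\'edi. An $O(n\log n)$ sorting network. In \emph{STOC}, 1983.
\bibitem{BUV} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.
\bibitem{CZ} S.~Chen and S.~Zhou. Recursive mechanism: Towards node differential privacy and unrestricted joins. In \emph{SIGMOD}, 2013. arXiv:1304.4795.
\bibitem{DK} M.~Dinitz and R.~Krauthgamer. Fault-tolerant spanners: Better and simpler. In \emph{PODC}, 2011.
\bibitem{R2T} W.~Dong, J.~Fang, K.~Yi, Y.~Tao, and A.~Machanavajjhala. R2T: Instance-optimal truncation for differentially private query evaluation with foreign keys. In \emph{SIGMOD}, 2022.
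\bibitem{DSY} W.~Dong, D.~Sun, and K.~Yi. Better than composition: How to answer multiple relational queries under differential privacy. In \emph{SIGMOD}, 2023.
\bibitem{DF} R.~Downey and M.~Fellows. \emph{Parameterized Complexity}. Springer, 1999.
\bibitem{DL} C.~Dwork and J.~Lei. Differential privacy and robust statistics. In \emph{STOC}, 2009.
\bibitem{DR} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 9(3--4), 2014.
\bibitem{FDY} J.~Fang, W.~Dong, and K.~Yi. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. In \emph{CCS}, 2022.
\bibitem{GKK} B.~Ghazi, P.~Kamath, R.~Kumar, R.~Meka, P.~Manurangsi, and C.~Zhang. On user-level private convex optimization. In \emph{ICML}, 2023. arXiv:2305.04912.
\bibitem{GKT} T.~Green, G.~Karvounarakis, and V.~Tannen. Provenance semirings. In \emph{PODS}, 2007.
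\bibitem{KRST} I.~Kalemaj, S.~Raskhodnikova, A.~Smith, and C.~Tsourakakis. Node-differentially private estimation of the number of connected components. In \emph{PODS}, 2023.
\bibitem{Kis} W.~Kishimoto. A method for obtaining the maximum multiroute flows in a network. \emph{Networks}, 27(4), 1996.
\bibitem{KS} A.~Knop and T.~Steinke. Counting distinct elements under person-level differential privacy. In \emph{NeurIPS}, 2023.
\bibitem{KL} N.~Kohli and P.~Laskowski. Differential privacy for black-box statistical analyses. \emph{Proc. Privacy Enhancing Technologies}, 2023.
\bibitem{LRSS} E.~Linder, S.~Raskhodnikova, A.~Smith, and T.~Steinke. Privately evaluating untrusted black-box functions. In \emph{STOC}, 2025. arXiv:2503.19268.
\bibitem{Marx} D.~Marx. Completely inapproximable monotone and antimonotone parameterized problems. \emph{J. Comput. Syst. Sci.}, 79(1), 2013.
\bibitem{QXY} Y.~Qiu, X.~Xiao, and Y.~Yang. DP-S4S: Accurate and scalable select-join-aggregate query processing with user-level differential privacy. arXiv:2603.14994, 2026.
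\bibitem{RS} S.~Raskhodnikova and A.~Smith. Efficient Lipschitz extensions for high-dimensional graph statistics and node private degree distributions. arXiv:1504.07912, 2015.
\end{thebibliography}

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
The function $\psi$ is convex and nondecreasing, which gives the first sentence. Since $2ab-b^2=a^2-(a-b)^2$, we have $\psi(a)\le a^2$. So $\Ball$ contains the nonnegative unit ball.

Let $v\in\Ball$. Taking $b=1$ gives $v_l\le1$ for each $l$. If $v_l\ge1/d$, some allowed $b$ lies in $[v_l/2,v_l]$, and then $\psi(v_l)\ge\frac34v_l^2$. The remaining coordinates contribute at most $1/d$ to $\|v\|^2$. Hence $\|v\|^2\le4/3+1<4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Take flows that attain $\FS_s(D)$. Put $w_t=1$ and $c_{t,p}=(x_t(p)-1)_+$, and set $y$, $z$ and $u$ to zero. Constraint (F3) follows from Lemma~\ref{lem:ball}, and the others are immediate.
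\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
Let $p$ be the participant who withdraws.

Start with a truncation of $D_1$ at level $j$. Keep its variables, and give each new tuple $w_t=0$. Put $y_p=1$, put $z_{t,p}=1-w_t$ for every $t$, and set all other new variables to zero. Then (C1) and (C3) hold at level $j+1$. A witness that contains $p$ satisfies (C2) through $z_{t,p}$, and every other witness is a witness in $D_1$. Constraints (F1)--(F3) remain true. The answer is unchanged.

Now start with a truncation of $D_2$ at level $j$. Replace each $u_t$ by $u_t+c_{t,p}$. Delete the variables of $p$, of the witnesses containing $p$, and of the tuples left without a witness. Constraints (C1)--(C3) and (F2) remain true. By (F2), tuple $t$ has lost at most $w_t+c_{t,p}$ units of flow, so (F1) holds at level $j+1$. By convexity,
\[
\sum_t(u_t+c_{t,p})q(t)\in jB\Ball+B\Ball=(j+1)B\Ball,
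\]
where $u_t$ denotes the old value. Deleting tuples only decreases the sums in (F3), so (F3) holds too.

The last claim follows, because both levels are at most $s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:agree}]
Regard both truncations as having the same level $j\le s/4$, and mark the variables of the second with primes. For each $t$,
\begin{align*}
(1-w'_t)\big((s-j)w_t-u_t\big)
&\le\sum_Wx_{t,W}\sum_{p\in W}z'_{t,p}&&\text{by (F1), (C2)}\\
&=\sum_pz'_{t,p}\,x_t(p)\\
&\le w_t\sum_pz'_{t,p}+\sum_py'_pc_{t,p}&&\text{by (F2), (C1)}\\
&\le jw_t(1-w'_t)+\sum_py'_pc_{t,p}&&\text{by (C3)}.
\end{align*}
Also $(w_t-w'_t)_+\le w_t(1-w'_t)$. Therefore
\[
(s-2j)(w_t-w'_t)_+\le u_t+\sum_py'_pc_{t,p}.
\]
Multiply by $q(t)\ge0$ and sum over $t$. By (F3), (C1) and Lemma~\ref{lem:ball}, the right side has norm at most $2jB+2jB$. Thus
\[
\Big\|\sum_t(w_t-w'_t)_+\,q(t)\Big\|\le\frac{4jB}{s-2j}\le2B.
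\]
Exchange the two truncations and add the two bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mech}]
The scale $B_i$ grows exponentially in $i$, and $s_i$ grows logarithmically. By \eqref{eq:easy} and Lemma~\ref{lem:exact}, $i^*$ exists and $\rho_i(D)=0$ for all large $i$. Given $\nu_0$, every sufficiently late round therefore stops with probability at least $1/2$. So $J$ is finite almost surely.

Let $\mathcal G$ be the event that $|\nu_0|\le a_1$ and $|\nu_i|\le a_i$ for all $i\ge1$. It fails with probability at most
\[
\frac\delta8+\sum_{i\ge1}\frac\delta{8i^2}<\frac\delta2.
\]
On $\mathcal G$, a round with $\rho_i(D)\le a_i$ passes the test, and a round that passes has $\rho_i(D)\le5a_i$.

\emph{Privacy.} Let $\bar D$ be a neighbor of $D$. By Lemma~\ref{lem:rec} and Fact~\ref{fact:svt}, applied to $f_i=\rho_i-3a_i$, we have $\Pr_D[J=i]\le e^{\epsilon/2}\Pr_{\bar D}[J=i]$ for every $i$.

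Call $i$ \emph{safe} if $\rho_i(D)\le5a_i$. For a safe $i$, both relations have level at most $5a_i+1$. By Lemma~\ref{lem:rec}, the truncation chosen for the smaller relation extends to the larger one, with the same answer, at level at most $5a_i+2\le s_i/4$. By Lemma~\ref{lem:agree}, the two chosen answers are within distance $4B_i$.

Let $\mu_i$ and $\bar\mu_i$ be the output distributions on $D$ and $\bar D$ given $J=i$. For safe $i$, Fact~\ref{fact:gauss} gives $\mu_i(E)\le e^{\epsilon/2}\bar\mu_i(E)+\delta/2$. On input $D$, the index $J$ is safe whenever $\mathcal G$ holds. Hence
\begin{align*}
\Pr\nolimits_D[\widehat X\in E]
&\le\frac\delta2+\sum_{i\text{ safe}}\Pr\nolimits_D[J=i]\Big(e^{\epsilon/2}\bar\mu_i(E)+\frac\delta2\Big)\\
&\le e^\epsilon\Pr\nolimits_{\bar D}[\widehat X\in E]+\delta.
\end{align*}

\emph{Utility.} Assume $\mathcal G$. Lemmas~\ref{lem:exact} and~\ref{lem:rec} give $\rho_{i^*}(D)\le a_1\le a_{i^*}$, so $J\le i^*$. It follows that $\FS_{s_J}(D')\le\FS_{s_{i^*}}(D')\le B_{i^*}$. By the same two lemmas, $D$ has an $(s_J,B_{i^*})$-truncation at level $a_1$ with answer $q(D')$. The truncation chosen by the mechanism is also an $(s_J,B_{i^*})$-truncation, at level at most $5a_J$. Both levels are at most $s_J/4$, so Lemma~\ref{lem:agree} gives $\|X-q(D')\|\le4B_{i^*}$.
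\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:index}]
The claims are immediate if $i^*=1$. Otherwise, minimality gives
\[
2^{i^*-2}\theta=B_{i^*-1}<\FS_{s_{i^*-1}}(D')\le\gamma(s_{i^*})\Delta.
\]
This proves the bound on $B_{i^*}$. Taking logarithms gives $i^*=O(\ln(3+\Delta/\theta)+\ln s_{i^*})$. Since $\delta\le\epsilon/2$, we have $\ln s_{i^*}=O(\ln(1/\delta)+\ln\ln(3i^*))$. The last term is $o(i^*)$ and can be absorbed on the left, which proves the bound on $i^*$. Substituting that bound into the definition of $s_{i^*}$ gives $s_{i^*}=O(r(\Delta))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cuts}]
If the empty set is a witness, put all the flow on it. Otherwise, by linear programming duality, the largest value of a flow with $x_t(p)\le1+c_p$ equals
\[
\min\Big\{\sum_p(1+c_p)z_p\ :\ z\ge0,\ \sum_{p\in W}z_p\ge1\text{ for all }W\in\W(t)\Big\}.
\]
Let $z$ be feasible. If $\sum_pz_p\ge s$, its cost is at least $s$. If not, the set $\{p:z_p\ge1/k\}$ has fewer than $ks$ members. It is a cut, because witnesses have at most $k$ members. Let $C$ be an inclusion-minimal cut inside it. The cost of $z$ is then at least $\frac1k\sum_{p\in C}c_p\ge s$. So a flow of value at least $s$ exists, and we scale it down to value $s$.
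\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inf}]
Presence is monotone in the set of participants. Hence
\[
\sum_t\Inf_\pi(t,p)\,q(t)=\E\big[q(S\cup\{p\})-q(S\setminus\{p\})\big].
\]
Every vector inside the expectation has norm at most $\GS(D)$, which proves the first claim.

For the second, let $p\in C$. Since $C\setminus\{p\}$ is not a cut, some witness $W$ has $W\cap C=\{p\}$. Suppose that $S$ contains $W\setminus\{p\}$ and avoids $C\setminus\{p\}$. Then $t$ is present in $S\cup\{p\}$ and absent in $S\setminus\{p\}$. The two conditions concern disjoint sets of participants, so
\[
\Inf_\pi(t,p)\ge\pi^{k-1}(1-1/|C|)^{|C|-1}\ge\pi^{k-1}/e,
\]
where $0^0=1$. Sum over $p\in C$, and use $|C|\pi\ge1/2$ and $2e<6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Let $I=\lceil\log_2(ks)\rceil$, and define
\[
c_{t,p}=6ks\sum_{i=0}^I2^{i(k-2)}\Inf_{2^{-i}}(t,p).
\]
Let $C$ be an inclusion-minimal cut of $t$ with $|C|<ks$. It is nonempty, because $t$ has a witness. For $i=\lceil\log_2|C|\rceil\le I$, Lemma~\ref{lem:inf} applies with $\pi=2^{-i}$ and gives $\sum_{p\in C}c_{t,p}\ge ks$.

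By Lemma~\ref{lem:cuts}, each tuple has a flow of value $s$ with $(x_t(p)-1)_+\le c_{t,p}$. Since $q(t)\ge0$, the first part of Lemma~\ref{lem:inf} yields
\[
\FS_s(D)\le\max_p\Big\|\sum_tc_{t,p}\,q(t)\Big\|\le6ks\sum_{i=0}^I2^{i(k-2)}\cdot\GS(D).
\]
For $k=2$ the sum over $i$ is $I+1\le\log_2(8s)$. For $k\ge3$ it is at most $2\cdot2^{I(k-2)}\le2(2ks)^{k-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:mech} with $D'=D$. This gives privacy. It also gives $J\le i^*$ and $\|X-q(D)\|\le4B_{i^*}$ with probability at least $1-\delta$, and on this event the running time is polynomial by Sec.~\ref{sec:cost}. The Gaussian noise has norm at most $\sigma_J(\sqrt d+\sqrt{2\ln(1/\beta)})$ except with probability $\beta$, and $\sigma_J\le\sigma_{i^*}$.

It remains to check that $B_{i^*}=O_k(\Gamma)$. This follows from Lemma~\ref{lem:index} with $\gamma=\gamma_k$ and $\Delta=\GS(D)$, as Theorem~\ref{thm:flow} permits. For the last claim, use \eqref{eq:easy} and take $\gamma(s)=s$ and $\Delta=\US(D)$.
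\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Independently for each group $g$, partition the $n$ participants uniformly at random into teams of size $k-1$. Independently of this, form the sponsor set $A_g$ from $m$ uniform draws with replacement. The tuple of a team is present in $S$ exactly when $S$ contains the team and meets $A_g$.

\emph{Global empirical sensitivity.} Fix $p\in S\subseteq P$, and put $\pi=(|S|-1)/n$. Let $Y_g$ be the number of teams of group $g$ inside $S\setminus\{p\}$. Let $Z_g=Y_g^2$ if $A_g\cap S=\{p\}$, and $Z_g=0$ otherwise. Only one team of the group contains $p$. So removing $p$ from $S$ lowers the count of $g$ by at most $1+\sqrt{Z_g}$, and
\[
\|q(S)-q(S\setminus\{p\})\|^2\le2d+2\sum_gZ_g.
\]
A given team lies in $S\setminus\{p\}$ with probability at most $\pi^{k-1}$, and two given teams do so with probability at most $\pi^{2k-2}$. Thus $\E Y_g^2\le n\pi^{k-1}+n^2\pi^{2k-2}\le1+2n^2\pi^{2k-2}$. Also $\Pr[A_g\cap S=\{p\}]\le\frac mn(1-\pi)^{m-1}$. Since $\pi^{2k-2}e^{-\pi(m-1)}\le(4k/m)^{2k-2}$,
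\[
\E Z_g\le\frac mn+2mn\Big(\frac{4k}m\Big)^{2k-2}\le\kappa,\qquad\text{where }\kappa=1+2k(4k)^{2k-2}.
\]
The $d=n^3$ variables $Z_g/n^2$ are independent and lie in $[0,1]$, where $e^a\le1+2a$. Hence $\E\exp(\sum_gZ_g/n^2)\le e^{2\kappa n}$. Markov's inequality gives
\[
\Pr\Big[\sum_gZ_g\ge(2\kappa+2)d\Big]\le e^{-2n}.
\]
There are at most $n2^n<e^{2n}$ pairs $(S,p)$. So some instance has $\GS^2\le(4\kappa+6)d$. The remaining bounds hold for every instance.

\emph{Witness and flow sensitivity.} Suppose that numbers $c_{t,p}\ge0$ satisfy $\sum_{p\in A_g}c_{t,p}\ge\lambda$ for every tuple $t$ of every group $g$. Each group has $n/(k-1)$ tuples and at most $m$ sponsors. The Cauchy--Schwarz inequality, applied in each coordinate, gives
\[
\sum_p\Big\|\sum_tc_{t,p}\,q(t)\Big\|^2\ge\frac dm\Big(\frac{\lambda n}{k-1}\Big)^2.
\]
Therefore some $p$ has $\|\sum_tc_{t,p}q(t)\|\ge\lambda m^{k-2}\sqrt{d/(k-1)}$. Every witness in group $g$ meets $A_g$. For flows of value $1$ we may thus take $c_{t,p}=x_t(p)$ and $\lambda=1$. For flows of value $2m$ we may take $c_{t,p}=(x_t(p)-1)_+$ and $\lambda=m$.

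\emph{A single group.} Withdraw all sponsors of $g$ but one. At least $n/(k-1)-m\ge\frac12m^{2k-3}$ teams contain no sponsor. All their tuples disappear when the last sponsor withdraws.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take a family $\mathcal F$ of subsets of $P=\{1,\dots,n\}$ and a parameter $c\ge1$. By adding unused elements we may assume that $n\ge\max\{2,|\mathcal F|\}$. Put $M=\lceil n^{1/c}\rceil$, and let $\Pi$ be the set of the first $M^2\lceil\log_2n\rceil$ primes. For $U\subseteq P$, define
\[
\Psi(U)=\bigwedge_{\ell\in\Pi}\ \bigvee_{\substack{H\subseteq\mathbb Z_\ell\\|H|\le c}}\ \bigwedge_{A\in\mathcal F}\ \bigvee_{\substack{p\in A\\p\bmod\ell\,\in H}}[p\in U].
\]
This formula has size $(2M\log n)^{O(c)}n^{O(1)}\le(2c)^{O(c)}n^{O(1)}$.

If $U$ contains a hitting set of size at most $c$, then $\Psi(U)$ is true. Conversely, suppose that $\Psi(U)$ is true and $|U|\le M$. The pairwise differences of elements of $U$ have fewer than $|\Pi|$ prime factors in total. So reduction modulo some $\ell\in\Pi$ is injective on $U$. The set $H$ that works for this $\ell$ selects at most $c$ elements of $U$, and they form a hitting set.

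Build a relation $D$ with tuples $t_1,\dots,t_M$, where $t_i$ is present in $S$ if and only if
\[
\neg\Psi(P\setminus S)\quad\text{and}\quad|S|>n-i.
\]
By De Morgan's laws, the first condition is a positive formula in the participants. The second has a positive formula of polynomial size, obtained from a sorting network of logarithmic depth~\cite{AKS}. Thus $D$ can be constructed in time $(2c)^{O(c)}n^{O(1)}$.

If there is no hitting set of size at most $c$, the count in every $S$ is $(M-|P\setminus S|)_+$. Then $q(D)=M$ and $\GS(D)\le1$. If there is one, withdrawing it gives an ancestor in which every tuple is absent. That ancestor has answer $0$ and $\GS=0$.

Run the assumed mechanism on $D$ with $\epsilon=1/(20c)$, and accept if its output is below $M/2$. When $n$ exceeds a computable function of $c$, the error bound for $\GS\le1$ is below $M/2$. Smaller instances are solved by exhaustive search. In the first case we accept with probability at most $1/3$. In the second, the mechanism's output on the ancestor is below $M/2$ with probability at least $2/3$. One withdrawal changes the probability of an event by at most $\epsilon+\epsilon/2$. So on $D$ we accept with probability at least $2/3-3/40>0.59$. A constant number of repetitions separates the two cases.
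\end{proof}

\end{document}
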